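\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{deff}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\fail}{\mathcal{F}_n}
\newcommand{\ctr}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Exact Failure Exponent of Stabilization by Random Linear Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown linear system with $p$ states and $r$ inputs can be stabilized by running $k$ random linear feedbacks in turn and designing a controller from the resulting trajectory. Existing guarantees require $k\ge 1+\lceil r/p\rceil$, and the failure probability is reported to decay exponentially in time. We determine what this experiment can deliver when the noise is Gaussian, each feedback is run for $n$ steps, and the probability includes the draw of the feedbacks.

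For independent standard Gaussian feedbacks and every $k\ge2$, the optimal decay is polynomial, with exponent $\kappa=1+(k-1)(p+1)/2$. One design rule fails with probability at most $n^{-\kappa}$, up to logarithmic factors, on every fixed stabilizable system. Conversely, for every rule there is a positive-measure set of stabilizable systems, on each of which it fails with probability at least of order $n^{-\kappa}$ for infinitely many $n$. In particular, two feedbacks suffice, whatever the number of inputs. On average over a compact set of stabilizable systems, the lower bound holds for i.i.d.\ feedbacks with any fixed law, and for any fixed joint law if $k<1+\lceil r/p\rceil$. If $k\ge1+\lceil r/p\rceil$, rejecting ill-conditioned draws makes the decay faster than every polynomial.
\end{abstract}

\section{Introduction}
This paper concerns the reliability with which one can learn to stabilize the system
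\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t)+w(t+1),\qquad t=0,1,\dots
\end{equation}
The state $x(t)\in\R^p$ is observed, the input $u(t)\in\R^r$ is ours to choose, and $w(t)$ is noise. Nothing is known about $\theta=[A,B]$ except that it is stabilizable.

Faradonbeh, Tewari, and Michailidis \cite{ftm} proposed to draw $k_0=1+\lceil r/p\rceil$ Gaussian gains $L_i$, apply each feedback $u=L_ix$ for one episode, estimate $\theta$, and solve a Riccati equation. No probing signal is added to the input. Their episode lengths depend on the realized gains and on $\theta$. The implementable version in \cite{ftm2} uses episodes of a prescribed common length. Both papers describe the failure probability as exponentially small in time. This leaves two questions. How small can the failure probability be once unlucky draws are counted? And are $k_0$ gains needed?

Known lower bounds for stabilization \cite{chen,tsiamis,zeng} allow general inputs and show that the cost or the sample size can be exponential in the dimension. They do not address the decay in time for a fixed system under random feedback. On the positive side, stabilization is known to require less data than identification \cite{waarde,werner}. Robust synthesis over a least-squares uncertainty set was developed in \cite{dean,umen,treven}, where the guarantee of \cite{treven} for unstable systems uses independent Gaussian inputs. We know of no earlier lower bound specific to the experiment of \cite{ftm}, and of no guarantee for it with fewer than $k_0$ gains.

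We answer both questions for Gaussian noise and $k$ episodes of length $n$. Put
\begin{equation}\label{kappa}
\kappa=1+\frac{(k-1)(p+1)}{2}.
\end{equation}
With $k\ge2$ independent standard Gaussian gains, the best failure probability achievable simultaneously at all stabilizable systems is $n^{-\kappa}$, up to logarithmic factors and system-dependent constants (Theorems \ref{lower} and \ref{upper}). Thus two gains suffice even when they cannot identify $\theta$, but no fixed number of independent gains gives exponential decay. In particular, the exponential bound in \cite[Lemma 2]{ftm2} cannot hold for the overall probability. The theorem of \cite{ftm}, with its gain-dependent episode lengths, is not contradicted. The number $k_0$ turns out to be a different threshold: among fixed joint laws of the gains with bounded density, superpolynomial decay at every stabilizable system is achievable if and only if $k\ge k_0$.

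The exponent has a simple meaning. The first closed loop has an eigenvalue within $1/n$ of the unit circle with probability about $1/n$. Each further closed loop reproduces this eigenvalue to within $1/n$, and its left eigenvector to within $n^{-1/2}$, with probability about $n^{-(p+1)/2}$. On this event the data may not reveal the sign with which the input acts on that mode. To show that no likelier obstruction exists, we must deal with three issues:
\begin{enumerate}
\item An episode may start from an exponentially large state and have eigenvalues on both sides of the unit circle, arbitrarily close to it.
\item The state--input data may be rank deficient, so the controller has to be built from the directions that were explored.
\item Coincidences of eigenvalues and eigenvectors need sharp probability bounds, although the randomness in $A+BL_i$ may have rank one.
\end{enumerate}

Section \ref{form} defines the experiment, and Section \ref{low} proves the lower bound. Section \ref{ident} describes what an episode reveals. Section \ref{alg} establishes the required properties of random feedbacks and analyzes Algorithm \ref{algo}.

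\subsection{Notation}
We write $M'$ for the transpose, $M^*$ for the conjugate transpose, $M^\dagger$ for the pseudoinverse, and $\rho(M)$ for the spectral radius. A matrix is stable if $\rho(M)<1$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Let $q=p+r$ and $N(L)=[I_p,L']'$, so that $\theta N(L)=A+BL$.

Positive constants $C,c$ may change from line to line. They may depend on $p,r,k,x(0)$ and the noise covariance, on the law of the gains, and, from Section \ref{ident} on, on $\theta$. They never depend on $n$, which is always taken sufficiently large. With $\ell=\log n$, we write $X\lesssim Y$ for $X\le C\ell^CY$. An event is \emph{negligible} if its probability is at most $Ce^{-c\ell^2}$.

\section{Problem Formulation}\label{form}
The initial state is fixed, and the vectors $w(t)$ are independent $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The gains $\bL=(L_1,\dots,L_k)$, $L_i\in\R^{r\times p}$, are independent of the noise. Their joint law $\nu$ depends on neither $n$ nor $\theta$. The experiment applies
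\[
u(t)=L_ix(t),\qquad (i-1)n\le t<in,\quad i=1,\dots,k,
\]
along one trajectory, without resets. We abbreviate $N_i=N(L_i)$ and $D_i=\theta N_i$.

\begin{deff}[Failure probability]
A rule is a measurable, possibly randomized, map from $(\bL,x(0),\dots,x(kn))$ to a gain $\hat L$. Its failure probability is $\fail(\theta)=\PP(\rho(A+B\hat L)\ge1)$, taken over the gains, the noise, and the rule's own randomness.
\end{deff}

Rules may use $\Sigma$ in the lower bound. Our algorithm does not need it.

\begin{remark}[One gain is not enough]
For $k=1$, the map $[A,B]\mapsto[A+2BL_1,-B]$ preserves volume and the law of the data given $L_1$. Under any gain, the two closed loops average to $D_1$, so they are not both stable if $\tr D_1>p$. Hence the integral of $\fail$ over a large ball is bounded away from zero. Since almost every $\theta$ is stabilizable, $\fail$ cannot tend to zero at all stabilizable $\theta$.
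\end{remark}

\section{Lower Bound}\label{low}
Throughout this section we assume one of the following:
\begin{enumerate}
\item[(a)] $L_1,\dots,L_k$ are i.i.d., with an arbitrary law;
\item[(b)] $k<k_0$, or equivalently $kp<q$, and $\nu$ is arbitrary.
\end{enumerate}
As in \cite{tsiamis,zeng}, we look for pairs of systems that generate similar data but have no common stabilizer, and as in \cite{zeng} we use the sign of the characteristic polynomial at a point of the unit circle. Here the pairing has to depend on the gains.

First choose gains $\bL^\star$ and a unit vector $f^\star\in\R^q$ with $f^{\star\prime}N(L_i^\star)=0$ for all $i$. In case (a), let all $L_i^\star$ equal one point in the support of the common law. In case (b), select measurably a unit vector $f(\bL)$ orthogonal to the $kp$ columns of $N_1,\dots,N_k$, and take $(\bL^\star,f^\star)$ in the support of the law of $(\bL,f(\bL))$. With $e_1$ the first coordinate vector, set
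\[
\theta_\pm=[e_1e_1',0]\pm e_1f^{\star\prime}.
\]
The last $r$ coordinates of $f^\star$ are not all zero, so feedback can cancel the only nonzero row of $\theta_\pm$. Thus both systems are stabilizable. Also $\theta_\pm N(L_i^\star)=e_1e_1'$.

Let $\Theta$ be the union of the closed balls of radius $\delta_0$ about $\theta_\pm$, and let $\mathcal L=\{\bL:\max_i\|L_i-L_i^\star\|\le\delta_0\}$. We take $\delta_0$ small. Then the balls are disjoint, all of $\Theta$ is stabilizable, and every $D_i$ is close to $e_1e_1'$ on $\Theta\times\mathcal L$. The lower right $(p-1)\times(p-1)$ block $\Delta_i$ of $D_i-I$ is close to $-I$, so there are unique $s_i\in\R$ and $\psi_i\in\R^{p-1}$ with
\begin{equation}\label{schur}
(1,\psi_i')(D_i-I)=s_ie_1'.
\end{equation}
Write $G=\theta-[I,0]$, so that $D_i-I=GN_i$, and let $f'$ be the first row of $G$. When $\bL$ and the other rows are fixed, $(s_i,\psi_i)$ is a linear function of $f'N_i$ with bounded coefficients. Define
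\[
\mathcal E_n=\big\{(\theta,\bL)\in\Theta\times\mathcal L:\ |s_i|\le n^{-1},\ \|\psi_i-\psi_1\|\le n^{-1/2}\text{ for all }i\big\},
\]
and define the \emph{twin} of $\theta$ by
\[
\tilde\theta=[I,0]+JG,\qquad J=I-2e_1(1,\psi_1').
\]
At $\bL^\star$ the twin of $\theta_+$ is $\theta_-$. Choose $\delta<\delta_0$ such that $\|\tilde\theta-\theta_-\|\le\delta_0$ whenever $\|\theta-\theta_+\|\le\delta$ and $\max_i\|L_i-L^\star_i\|\le\delta$. Let $\mathcal E_n^+$ be the part of $\mathcal E_n$ on which the last two inequalities hold.

\begin{lem}[Twin systems]\label{twin}
For fixed $\bL$, the map $\theta\mapsto\tilde\theta$ is injective and preserves volume. If $(\theta,\bL)\in\mathcal E_n^+$, then $(\tilde\theta,\bL)\in\mathcal E_n\setminus\mathcal E_n^+$, and every rule satisfies
\[
\PP_\theta(\text{failure}\mid\bL)+\PP_{\tilde\theta}(\text{failure}\mid\bL)\ge c.
\]
\end{lem}
\begin{proof}
We have $J^2=I$, $\det J=-1$, and $(1,(2\psi_1-\psi_i)')J=-(1,\psi_i')$. By \eqref{schur}, the twin has $\tilde s_i=-s_i$ and $\tilde\psi_i=2\psi_1-\psi_i$. This proves the membership claim. Since $\tilde\psi_1=\psi_1$, the map is an involution. It fixes the last $p-1$ rows of $G$ and, given these, is linear in $f$. Hence it preserves volume.

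For every gain $L$, we have $\det(I-\tilde\theta N(L))=-\det(I-\theta N(L))$. A real stable matrix $D$ has $\det(I-D)>0$. Therefore no gain stabilizes both systems.

It remains to compare the data. By \eqref{schur}, $\det(D_i-I)=s_i\det\Delta_i$. As $D_i$ is close to $e_1e_1'$, it has one eigenvalue $\lambda_i=1+O(1/n)$, and the others have modulus at most $1/4$. Integrating the resolvent over $|\zeta-1|=1/4$ and $|\zeta|=1/2$ gives $D_i^t=\lambda_i^tP_i+O(2^{-t})$, with $\|P_i\|\le C$. So, for $t\le n$,
\[
\|D_i^t\|\le C,\qquad \|(D_i-I)D_i^t\|\le C(n^{-1}+2^{-t}).
\]
It follows that $\E\|x(t)\|^2\le Cn$ throughout the experiment, and that $\E\|(D_i-I)x(t)\|^2\le C(1+n4^{-j})$ at step $j$ of episode $i$. Moreover,
\[
(\theta-\tilde\theta)N_ix=2e_1\big[s_ie_1'x+(0,(\psi_1-\psi_i)')(D_i-I)x\big].
\]
The Kullback--Leibler divergence of the two trajectory laws, given $\bL$, is thus
\[
\mathrm{KL}=\frac12\sum_{i=1}^k\sum_{t=(i-1)n}^{in-1}\E\|\Sigma^{-1/2}(\theta-\tilde\theta)N_ix(t)\|^2\le C(n^{-2}\cdot n^2+n^{-1}\cdot n)\le C.
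\]
The Bretagnolle--Huber inequality \cite{bh} states that $P(\mathcal A^c)+Q(\mathcal A)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $\mathcal A$. Apply it to the event that $\hat L$ stabilizes $\theta$.
\end{proof}

\begin{lem}[Size of the ambiguous set]\label{size}
We have $(\mathrm{vol}\times\nu)(\mathcal E_n^+)\ge cn^{-\kappa}$. If $\nu$ has a bounded density, then also $\nu\{\bL:(\theta,\bL)\in\mathcal E_n\}\le Cn^{-\kappa}$ for every $\theta\in\Theta$.
\end{lem}
\begin{proof}
In case (a), choose $\delta'<\delta/2$ such that $|s_i|\le\delta/4$ when $\theta$ and $L_i$ are within $\delta'$ of $\theta_+$ and $L_i^\star$. Partition the range of $(s_i,\psi_i)$ into $O(n^{(p+1)/2})$ boxes, of width $1/n$ in $s$ and diameter at most $n^{-1/2}$ in $\psi$. Fix such a $\theta$. Each gain is within $\delta'$ of $L_i^\star$ with a fixed positive probability. By H\"older's inequality, with probability at least $cn^{-(k-1)(p+1)/2}$ this holds for all $k$ gains and all $(s_i,\psi_i)$ lie in one box.

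Adding $\tau$ to $A_{11}$ adds $\tau$ to each $s_i$ and leaves each $\psi_i$ unchanged. On the event just described, it therefore moves $(\theta,\bL)$ into $\mathcal E_n^+$ for all $\tau$ in a subinterval of $[-\delta/2,\delta/2]$ of length $1/n$. Integrating over $\theta$, $\bL$, and $\tau$, and using translation invariance, gives $\delta\,(\mathrm{vol}\times\nu)(\mathcal E_n^+)\ge cn^{-\kappa}$.

In case (b), with positive probability each $L_i$ is within $\delta$ of $L_i^\star$ and $\|f(\bL)-f^\star\|\le\delta/4$. Fix such an $\bL$, and fix the last $p-1$ rows of $\theta$, with norm at most $\delta/4$. The linear map
\[
f\mapsto(s_1,\dots,s_k,\psi_2-\psi_1,\dots,\psi_k-\psi_1)
\]
has bounded norm and vanishes at $f(\bL)$. Cover the image of the ball $\|f\|\le\delta/4$ by boxes of width $1/n$ in each $s_i$ and diameter at most $n^{-1/2}$ in each difference. This takes $O(n^{k+(k-1)(p-1)/2})=O(n^\kappa)$ boxes. So one box has a preimage in the ball of volume at least $cn^{-\kappa}$. Translate this preimage so that one of its points moves to $f(\bL)$. Every $f$ in the translate gives a point of $\mathcal E_n^+$, and Fubini's theorem proves the bound.

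Finally, at $\theta=\theta_\pm$ the map $L_i\mapsto(s_i,\psi_i')$ is the affine surjection $L_i\mapsto\pm f^{\star\prime}N(L_i)$. Complete it by fixed linear coordinates to an affine bijection. If $\delta_0$ is small, the same completion is injective on $\|L_i-L_i^\star\|\le\delta_0$, with Jacobian bounded below, for all $\theta\in\Theta$. If $\nu$ has a bounded density, then so does the image of $\nu|_{\mathcal L}$ under $\bL\mapsto(s_i,\psi_i)_{i\le k}$, uniformly in $\theta$. The constraints defining $\mathcal E_n$ cut out volume $O(n^{-\kappa})$ in these coordinates.
\end{proof}

Put $g_n(\theta)=n^\kappa\,\PP_\theta(\text{failure and }(\theta,\bL)\in\mathcal E_n)$, so that $g_n\le n^\kappa\fail$. Integrating Lemma \ref{twin} over $\mathcal E_n^+$ and using Lemma \ref{size} gives $\int_\Theta g_n\ge c$. If $\nu$ has a bounded density, then $g_n\le C$, and the reverse Fatou lemma gives $\int_\Theta\limsup_n g_n\ge c$. We have proved the following.

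\begin{thm}[Lower bound]\label{lower}
Suppose that the gains are i.i.d., or that $k<1+\lceil r/p\rceil$. There are a compact set $\Theta$ of stabilizable systems and $c>0$ such that, for all large $n$ and every rule,
\[
\int_\Theta\fail(\theta)\,d\theta\ge cn^{-\kappa}.
\]
If in addition $\nu$ has a bounded density, then for every sequence of rules, $\limsup_{n}n^\kappa\fail(\theta)>0$ on a subset of $\Theta$ of positive Lebesgue measure.
\end{thm}

Since almost every system is controllable, assuming controllability would not improve the rate.

\section{Closed-loop Identification}\label{ident}
From now on $\theta$ is a fixed stabilizable system, and all entries of the gains are independent $\mathcal N(0,1)$. Outside a negligible event, $\|L_i\|\le\ell$ and $\|w(t)\|\le\ell$ for all $i\le k$ and $t\le kn$. Set
\[
m=\lfloor n/\ell^5\rfloor,\qquad \eps=1/m,\qquad
\Gamma_i=\sum_{t<m}(1+\eps)^{-2t}D_i^t(D_i')^t,\qquad
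V_i=\sum_{t=(i-1)n}^{in-1}x(t)x(t)'.
\]
The next lemma is proved in Appendix A. It builds on the analyses of explosive autoregressions in \cite{laiwei,ftm3,sarkar}. We need a form that is uniform in the initial state of the episode and requires no gap around the unit circle.

\begin{lem}[One episode]\label{episode}
Outside a negligible event, for all $i\le k$ and $v\in\R^p$,
\[
V_i\succeq cn\Gamma_i,\qquad
\Big\|\sum_{t=(i-1)n}^{in-1}\big(v'x(t)\big)w(t+1)\Big\|\le\ell^2(v'V_iv)^{1/2}.
\]
\end{lem}

Let $z(t)=(x(t)',u(t)')'$ and $Z=[z(0),\dots,z(kn-1)]$. The least-squares estimate is $\hat\theta=[x(1),\dots,x(kn)]Z^\dagger$. For $z\in\C^q$, put $\|z\|_Z=\|Z^\dagger z\|$ if $z$ is in the range of $Z$, and $\|z\|_Z=\infty$ otherwise. This is the least norm of a solution $g$ of $Zg=z$; in particular $\|z(t)\|_Z\le1$.

For $z$ in the range, $(\hat\theta-\theta)z=[w(1),\dots,w(kn)]Z^\dagger z$. The vector $Z^\dagger z$ lies in the row space of $Z$, so on episode $i$ its entries have the form $v_i'x(t)$. Lemma \ref{episode} therefore gives
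\begin{equation}\label{conf}
\|(\hat\theta-\theta)z\|\le\beta\|z\|_Z\quad\text{for all }z,\qquad\beta=\sqrt k\,\ell^2.
\end{equation}
With $S=[N_1\Gamma_1^{1/2},\dots,N_k\Gamma_k^{1/2}]$, it also gives $ZZ'\succeq cnSS'$. Since $\Gamma_i\succeq I$, it follows that
\begin{equation}\label{excite}
\|Sg\|_Z\le Cn^{-1/2}\|g\|,\qquad \|N_ix\|_Z\le Cn^{-1/2}\|x\|.
\end{equation}

\begin{deff}[Sensitivity]
For a parameter $\vartheta$ and a gain $L$, let
\[
\gamma_\vartheta(L)=\sup_{|\zeta|=1,\ \|x\|=1}\big\|N(L)(\zeta I-\vartheta N(L))^{-1}x\big\|_Z
\]
if $\vartheta N(L)$ is stable, and $\gamma_\vartheta(L)=\infty$ otherwise.
\end{deff}

The following is the usual small-gain argument, as used in \cite{dean,treven}.

\begin{lem}[Small gain]\label{small}
Assume \eqref{conf}, and that $\gamma_\theta(L)\le1/(8\beta)$ for some $L$. Then every $\hat L$ with $\gamma_{\hat\theta}(\hat L)\le2\inf\gamma_{\hat\theta}$ stabilizes $\theta$.
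\end{lem}
\begin{proof}
Let $\{\vartheta_1,\vartheta_2\}=\{\theta,\hat\theta\}$, let a gain $L$ satisfy $\gamma_{\vartheta_1}(L)\le1/(2\beta)$, and write $N=N(L)$. Then
\[
\zeta I-\vartheta_2N=\big[I-(\vartheta_2-\vartheta_1)N(\zeta I-\vartheta_1N)^{-1}\big](\zeta I-\vartheta_1N).
\]
By \eqref{conf} and the maximum principle, the bracket is within $1/2$ of $I$ for all $|\zeta|\ge1$. So $\vartheta_2N$ is stable and $\gamma_{\vartheta_2}(L)\le2\gamma_{\vartheta_1}(L)$. One application gives $\gamma_{\hat\theta}(\hat L)\le1/(2\beta)$, and a second gives $\gamma_\theta(\hat L)<\infty$.
\end{proof}

\section{Stabilization Algorithm}\label{alg}
By Lemma \ref{small}, it is enough to show that a gain of small sensitivity \emph{exists} for the true system. We do so separately for large and small $\rho(D_1)$. Let $a\in(0,1/18]$ be a constant, depending only on $p$ and $k$, to be fixed in the proof of Lemma \ref{mild}.

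Let $\ctr$ be the controllable subspace of $\theta$, $d$ its dimension, and $\Pi$ the orthogonal projection onto it. Every closed loop $D=A+BL$ preserves $\ctr$, and $(I-\Pi)D=(I-\Pi)A(I-\Pi)=:A_\perp$ is a fixed stable matrix. For $v\in\ctr$, regard $\mathcal K(D,v)=[v,Dv,\dots,D^{d-1}v]$ as a map from $\R^d$ to $\ctr$. The following is proved in Appendix B.

\begin{prop}[Cyclic vectors]\label{cyclic}
Let $\xi,\eta\in\ctr$ be fixed, with $\|\xi\|+\|\eta\|\ge1$, and let $D=A+BL$ with $L$ standard Gaussian. Then $\|\mathcal K(D,\eta-D\xi)^{-1}\|\le e^{C\ell^2}$ outside a negligible event, with constants independent of $\xi,\eta$.
\end{prop}

If the first episode explodes, the first switch acts as an almost noiseless experiment.

\begin{lem}[Explosive first episode]\label{explosive}
Outside a negligible event, $\rho(D_1)>1+a\eps$ implies that $\gamma_\theta(L)\le Cn^{-1/2}$ for some $L$.
\end{lem}
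\begin{proof}
Let $v$ be a unit left eigenvector of $D_1$ whose eigenvalue satisfies $|\lambda|>1+a\eps$. For $1\le t\le n$, $v'x(t)$ is $\lambda^{t-1}v'w(1)$ plus a term independent of $w(1)$, given $L_1$. So, outside a negligible event, $\|x(t)\|\ge|\lambda|^{t-1}e^{-\ell^2}\ge e^{c\ell^5}$ for $t=n-1,n$. Stability of $A_\perp$ gives $\|(I-\Pi)x(t)\|\lesssim1$. Hence $\|\Pi x(t)\|\ge e^{\ell^4}$ at these two times. Call a quantity \emph{tiny} if it is at most $e^{-c\ell^4}$, and put
\[
\xi=\frac{\Pi x(n-1)}{\|\Pi x(n-1)\|},\qquad
\eta=\frac{\Pi x(n)}{\|\Pi x(n)\|},\qquad
g=\frac{(L_1-L_2)x(n-1)}{\|\Pi x(n-1)\|}.
\]
The triple $(\xi,\eta,D_1)$ is independent of $L_2$. By Proposition \ref{cyclic}, we may assume that $\mathcal K(D_2,\eta)$ and $\mathcal K(D_2,(D_1-D_2)\xi)$ have inverses of norm at most $e^{C\ell^2}$.

For $j<d$ we have $\|x(n+j)-D_2^j\Pi x(n)\|\lesssim1$. From $\|z(n+j)\|_Z\le1$ and \eqref{excite}, it follows that $\|N_2D_2^j\eta\|_Z$ is tiny. Inverting $\mathcal K(D_2,\eta)$ shows that $\|N_2x\|_Z$ is tiny for all unit $x\in\ctr$. Consequently
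\[
\begin{bmatrix}0\\ g\end{bmatrix}=\frac{z(n-1)-N_2(I-\Pi)x(n-1)}{\|\Pi x(n-1)\|}-N_2\xi
\]
also has tiny $Z$-norm.

The vector $Bg\in\ctr$ differs from $(D_1-D_2)\xi$ by a tiny amount, so $\|\mathcal K(D_2,Bg)^{-1}\|\le e^{C\ell^2}$. Set $f'=-e_d'\mathcal K(D_2,Bg)^{-1}D_2^d\Pi$ and $L=L_2+gf'$. By Ackermann's formula, $D=A+BL$ is nilpotent on $\ctr$. It is block triangular, and hence stable. For $|\zeta|=1$ we get $\|(\zeta I-D)^{-1}\|\le e^{C\ell^2}$ and $\|(I-\Pi)(\zeta I-D)^{-1}\|\le C$. Now write
\[
N(L)=N_2\Pi+\begin{bmatrix}0\\ g\end{bmatrix}f'+N_2(I-\Pi).
\]
The first two terms make a tiny contribution to $\gamma_\theta(L)$. By \eqref{excite}, the third contributes at most $Cn^{-1/2}$.
\end{proof}

In the remaining case, the only obstruction is a coincidence like the one in Section \ref{low}.

\begin{deff}[Collision]
An eigenvalue $\lambda$ of $D_1$ is an $h$-collision if every $D_i$ has an eigenvalue within $h^2$ of $\lambda$, and some unit $\omega\in\C^p$ satisfies $\|\omega'(\lambda I-D_i)\|\le h$ for all $i$. It is marginal if $\big||\lambda|-1\big|\le h^2$.
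\end{deff}

\begin{lem}[Non-explosive first episode]\label{mild}
Assume \eqref{excite} and $\rho(D_1)\le1+a\eps$. Then either $\gamma_\theta(L)\le C\sqrt{m/n}$ for some $L$, or there is a marginal $3\sqrt\eps$-collision.
\end{lem}
\begin{proof}
Let $j=\lfloor m/p\rfloor$. We first note that any $p\times p$ matrix $D$ with $\rho(D)\le1-a\eps/2$ satisfies, for every $K$,
\begin{equation}\label{tail}
\sum_{t\ge0}\|KD^t\|_F^\alpha\le C\sum_{t<m}\|KD^t\|_F^\alpha,\qquad\alpha=1,2.
\end{equation}
Indeed, $\rho(D^j)\le e^{-a/(4p)}$. The companion matrices with spectral radius at most this number form a compact set of stable matrices. By the Cayley--Hamilton theorem, $D^{lj}=\sum_{s<p}c_{ls}D^{sj}$ with $|c_{ls}|\le Ce^{-cl}$. Multiplying by $KD^t$ and summing over $t<j$ and $l\ge0$ gives \eqref{tail}.

\emph{An auxiliary LQ problem.} Put $E=[I,0]S$, $F=\theta S$, and $R=1+2a\eps$. Consider minimizing $\sum_tR^{-2t}\|g_t\|^2$ subject to $Eg_t=x_t$ and $x_{t+1}=Fg_t$. Take as control the component of $g_t$ in $\ker E$, and rescale by $R^{-t}$. This gives a standard LQ problem with positive definite costs. It is stabilizable, because the choice $g_t=(\Gamma_1^{-1/2}x_t,0,\dots,0)$ has closed loop $D_1$ and $\rho(D_1)<R$.

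By Riccati theory (see \cite[Proposition 1 and Appendix A]{ftm}), the optimal policy is $g_t=Kx_t$, where $EK=I$, $D=FK$ has $\rho(D)<R$, and the value matrix $P\succ0$ satisfies $P=K'K+R^{-2}D'PD$. Comparing with the choice above, and applying \eqref{tail} to $D_1/R$, we obtain
\[
\sum_tR^{-2t}\|KD^t\|_F^2=\tr P\le\sum_tR^{-2t}\|\Gamma_1^{-1/2}D_1^t\|_F^2\le C.
\]
Define $L$ by $N(L)=SK$, so that $\theta N(L)=D$. If $\rho(D)<1-a\eps$, then \eqref{tail} and the Cauchy--Schwarz inequality give $\sum_t\|KD^t\|\le C\sqrt m$. By \eqref{excite}, $\gamma_\theta(L)\le C\sqrt{m/n}$, which is the first alternative.

\emph{A slow optimal mode.} Otherwise $Dv=\lambda v$ for some $v\ne0$ with $1-a\eps\le|\lambda|<R$. Scale $v$ so that $\omega=Pv$ is a unit vector. The Lagrange condition for the Bellman equation is $K+R^{-2}F'PD=E'\Lambda$ for some $\Lambda$. Multiplying on the left by $K'$ shows that $\Lambda=P$. With $y_0=E'\omega$ and $y_1=(F-\bar\lambda E)'\omega$, it follows that
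\[
Kv=(1-|\lambda|^2R^{-2})y_0-\lambda R^{-2}y_1,\qquad y_1^*Kv=\omega^*(D-\lambda I)v=0.
\]
Therefore $\|y_1\|\le|\lambda|^{-1}(R^2-|\lambda|^2)\|y_0\|\le7a\eps\|y_0\|$, and $\|F'\omega\|\le(1+9a\eps)\|y_0\|$. Since $\Gamma_i\preceq I+(1+\eps)^{-2}D_i\Gamma_iD_i'$ and $a\le1/18$,
\[
\|y_0\|^2\le k+(1+\eps)^{-2}\|F'\omega\|^2\le k+(1-\eps/4)\|y_0\|^2.
\]
Thus $\|y_0\|^2\le4k/\eps$ and $\|y_1\|^2\le196ka^2\eps$. With $\mu=\bar\lambda$ and $C_1=14e\sqrt k$, this implies
\begin{equation}\label{slow}
\sum_{t<m}\|\omega'(D_i-\mu I)D_i^t\|^2\le C_1^2a^2\eps\qquad\text{for every }i.
\end{equation}

\emph{Locating the eigenvalues.} Fix $a$ so small that $2C_1a(1+4p)^p<1$. Fix $i$, and let $\varphi(t)=\mu^{-t}\omega'D_i^t\bar\omega$. Then $\varphi(0)=1$ and $|\mu|^{-t}\le2$ for $t\le m$. Summing increments and using \eqref{slow}, we get $|\varphi(t)-1|\le2C_1a$ for $t\le m$.

Suppose that the eigenvalues $\nu_1,\dots,\nu_p$ of $D_i/\mu$ all satisfy $|\nu_l-1|\ge\eps$. Consider
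\[
Q(\zeta)=\prod_{l=1}^p\left(\frac{\zeta-\nu_l}{1-\nu_l}\cdot\frac{1+\zeta+\dots+\zeta^{j-1}}{j}\right)
=\prod_{l=1}^p\left(\frac{1+\zeta+\dots+\zeta^{j-1}}j+\frac{\zeta^j-1}{j(1-\nu_l)}\right).
\]
It has degree at most $m$, and its coefficients satisfy $\sum_tQ_t=1$ and $\sum_t|Q_t|\le(1+4p)^p$. Also $Q(D_i/\mu)=0$, so $\sum_tQ_t\varphi(t)=0$. This gives $1\le2C_1a(1+4p)^p$, a contradiction.

Hence each $D_i$ has an eigenvalue within $2\eps$ of $\mu$. Let $\lambda_0$ be that of $D_1$. Then $||\lambda_0|-1|\le3\eps$, and each $D_i$ has an eigenvalue within $4\eps$ of $\lambda_0$. The term $t=0$ of \eqref{slow} gives $\|\omega'(\lambda_0I-D_i)\|\le3\sqrt\eps$. This is the second alternative.
\end{proof}

It remains to bound the probability of a collision. The first step below is a form of spectral averaging. The last is related to the volume bounds for pseudospectra under real perturbations in \cite{banks}.

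\begin{lem}[Collision probability]\label{collide}
Let $h=3\sqrt\eps$. The probability that $\max_i\|L_i\|\le\ell$ and there is a marginal $h$-collision is $\lesssim h^{2\kappa}$.
\end{lem}
\begin{proof}
If $B=0$, then $D_1=A$ is stable and the event is empty. Otherwise we may assume that $B$ is injective, by restricting the input to the row space of $B$ in orthonormal coordinates. The Brunovsk\'y form \cite{brun} provides $L_0$ such that $D_0=A+BL_0$ is nilpotent on $\ctr$ and
\begin{equation}\label{brun}
\ctr=\bigoplus_{l\ge1}D_0^{l-1}\,\mathrm{range}(B).
\end{equation}
In particular, $D_0$ is stable. Fix a compact annulus $\mathbb A$ that has the unit circle in its interior and contains no eigenvalue of $D_0$. Write $Y_i=L_i-L_0$ and $D(Y)=D_0+BY$, and let
\[
H(\lambda)=(\lambda I-D_0)^{-1}B=\sum_{l\ge1}\lambda^{-l}D_0^{l-1}B.
\]

\emph{Step 1: Marginality costs a factor $h^2$.} For $1\le\tau\le1+\ell^{-2}$, let $T_\tau$ multiply the $l$-th summand of \eqref{brun} by $\tau^l$ and fix $\ctr^\perp$ pointwise. Then $T_\tau H(\tau\lambda)=H(\lambda)$. Since $\lambda I-D(Y)=(\lambda I-D_0)(I-H(\lambda)Y)$, we obtain
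\[
\tau\lambda I-D(YT_\tau)=U\,(\lambda I-D(Y))\,T_\tau,\qquad U=(\tau\lambda I-D_0)T_\tau^{-1}(\lambda I-D_0)^{-1}.
\]
For $\lambda$ near the unit circle, $U$ and $U^{-1}$ are bounded and do not depend on $Y$. So the map $(Y_i)\mapsto(Y_iT_\tau)$ sends the event $\mathcal A$ of the lemma into the event $\mathcal A_\tau$ that $\max_i\|Y_i\|\le3\ell$ and there is a $Ch$-collision with $||\lambda|-\tau|\le2h^2$.

On $\mathcal A$ this map moves each gain by $O(1/\ell)$. It thus changes the Gaussian density by a bounded factor, and its Jacobian tends to one. Hence $\PP(\mathcal A)\le C\PP(\mathcal A_\tau)$. As $D_1$ has at most $p$ eigenvalues, a given tuple lies in $\mathcal A_\tau$ for a set of $\tau$ of length at most $4ph^2$. Averaging over $\tau$ gives
\begin{equation}\label{average}
\PP(\mathcal A)\lesssim h^2\,\PP(\mathcal B),
\end{equation}
where $\mathcal B$ is the event that $\max_i\|Y_i\|\le3\ell$ and there is a $Ch$-collision within $2\ell^{-2}$ of the unit circle.

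\emph{Step 2: Reduction to one gain.} Put $\eta=\ell^2h$ and $\mathcal U=\{\omega\in\C^p:1/2\le\|\omega\|\le2\}\times\mathbb A$. For $(\omega,\lambda)\in\mathcal U$, let
\[
\mathcal G(\omega,\lambda)=\{Y:\|Y\|\le3\ell,\ \|\omega'(\lambda I-D(Y))\|\le\eta\}.
\]
Let $\mathcal G^\circ(\omega,\lambda)$ be the subset on which $D(Y)$ has an eigenvalue within $\eta^2$ of $\lambda$. For $Y$ distributed as $Y_1$, we will show that
\begin{equation}\label{two}
\sup_{\mathcal U}\PP(\mathcal G^\circ(\omega,\lambda))\lesssim\eta^{p+1},\qquad
\int_{\mathcal U}\PP(\mathcal G(\omega,\lambda))\,d\omega\,d\lambda\lesssim\eta^{2p}.
\end{equation}
On $\mathcal B$, let $\lambda_0$ be the collision and $\omega_0$ its vector. The pairs in $\mathcal U$ with $|\lambda-\lambda_0|\le h$ and $\mathrm{dist}(\omega,\C\omega_0)\le h$ fill a volume of at least $ch^{2p}$. For each of them, $Y_1\in\mathcal G(\omega,\lambda)$ and $Y_i\in\mathcal G^\circ(\omega,\lambda_0)$ for $i\ge2$. Therefore
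\[
\mathbf 1_{\mathcal B}\le Ch^{-2p}\int_{\mathcal U}\mathbf 1\{Y_1\in\mathcal G(\omega,\lambda)\}\sum_{\lambda_0\in\mathrm{spec}(D_1)\cap\mathbb A}\ \prod_{i\ge2}\mathbf 1\{Y_i\in\mathcal G^\circ(\omega,\lambda_0)\}\,d\omega\,d\lambda.
\]
Conditioning on $Y_1$ and using \eqref{two} gives $\PP(\mathcal B)\lesssim h^{(k-1)(p+1)}$. With \eqref{average}, this proves the lemma.

To prove \eqref{two}, put $y=(\lambda I-D_0)'\omega$ and $b=B'\omega=H(\lambda)'y$. Then $c\le\|y\|\le C$, and $\mathcal G$ requires $\|y-Y'b\|\le\eta$. So $\mathcal G$ is empty unless $\|b\|\ge c/\ell$. Multiplying $\omega$ by a phase changes neither event. When bounding their probabilities, we choose the phase so that $\Re b\perp\Im b$ and $\|\Re b\|\ge\|\Im b\|=:\sigma$.

\emph{Step 3: The first bound in \eqref{two}.} Let $b_0=\Re b/\|\Re b\|$. The vector $\xi=Y'b_0$ is Gaussian with identity covariance, and is independent of $Y_\perp=(I-b_0b_0')Y$. On $\mathcal G$ it lies in a fixed ball of radius $\lesssim\eta$. Let $M=\lambda I-D(Y)$, and let $\chi$ be the characteristic polynomial of $D(Y)$. Given $Y_\perp$, the value $\chi(\lambda)=\det M$ is affine in $\xi$, with gradient $-v$, where
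\[
v=\adj(M)Bb_0.
\]
In particular, $v$ depends only on $Y_\perp$.

On $\mathcal G$, the matrix $\tilde M=M-\bar\omega\omega'M/\|\omega\|^2$ is within $2\eta$ of $M$ and satisfies $\omega'\tilde M=0$. So every row of $\adj\tilde M$ is a multiple of $\omega'$. Since $\omega'Bb_0=\|\Re b\|\ge c/\ell$, we have $\|\adj\tilde M\|\lesssim\|\adj(\tilde M)Bb_0\|$. Also $\|\adj M-\adj\tilde M\|\lesssim\eta$. Hence the derivative of $\chi$ at $\lambda$, which is $\tr\adj M$, has modulus $\lesssim\|v\|+\eta$.

On $\mathcal G^\circ$, Taylor's formula now gives $|\chi(\lambda)|\lesssim\eta^2(\|v\|+\eta)$. Taking the real or the imaginary part confines $\xi$ to a slab of width $\lesssim\eta^2+\eta^3/\|v\|$, determined by $Y_\perp$. Thus
\[
\PP(\mathcal G^\circ\mid Y_\perp)\lesssim\eta^{p-1}\min\{\eta,\ \eta^2+\eta^3/\|v\|\}\le\eta^{p+1}(1+\|v\|^{-1/2}).
\]
Each coordinate of $v$ is affine in each entry of $Y$ separately. At $Y=0$ some coordinate has modulus at least $c$, because $\lambda\in\mathbb A$ and $B$ is injective. A real Gaussian $g$ with unit variance and bounded mean satisfies $\E|g+x|^{-1/2}\le C(1+|x|)^{-1/2}$ for real $x$, and therefore $\E|\alpha_0+\alpha_1g|^{-1/2}\le C|\alpha_0|^{-1/2}$ for complex $\alpha_0,\alpha_1$. Integrating out the entries of $Y$ one at a time gives $\E\|v\|^{-1/2}\le C$, as required.

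\emph{Step 4: The second bound in \eqref{two}.} The vectors $Y'\Re b$ and $Y'\Im b$ are independent Gaussians with covariances $\|\Re b\|^2I$ and $\sigma^2I$. Hence
\begin{equation}\label{ball}
\PP(\mathcal G)\lesssim\eta^p\min\{1,\eta/\sigma\}^p.
\end{equation}
Moreover, $\mathcal G$ is empty unless $\|\Im y\|\le3\ell\sigma+\eta$, for the chosen phase. The change of variables $(\omega,\lambda)\mapsto(y,\lambda)$ has Jacobian bounded above and below. Let $\mathcal V(s)$ consist of the pairs $(y,\lambda)$, with $\|y\|\le C$ and $\lambda\in\mathbb A$, for which some phase $\alpha$ satisfies
\[
\|\Im(e^{\mathrm i\alpha}y)\|\le s,\qquad\|\Im(e^{\mathrm i\alpha}H(\lambda)'y)\|\le s.
\]
We claim that $\mathrm{vol}\,\mathcal V(s)\lesssim s^p$ for $s\ge\eta$. This is clear for $s>1$. For $s\le1$, at the price of replacing $s$ by $Cs$, it suffices to consider $O(1/s)$ phases. Each gives the same volume as $\alpha=0$. For that phase, $\Im y$ ranges over a volume $O(s^p)$, and $\|(\Im H(\lambda))'\Re y\|\le Cs$. Since
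\[
\Im H(\lambda)=-(\Im\lambda)(\lambda I-D_0)^{-1}(\bar\lambda I-D_0)^{-1}B,
\]
the vector $\Re y$ lies in a slab of width $Cs/|\Im\lambda|$. The integral of $\min\{1,s/|\Im\lambda|\}$ over $\mathbb A$ is $O(s\log(2/s))$, and the claim follows.

Split the integral in \eqref{two} into the range $\sigma\le\eta$, indexed by $j=0$, and the $O(\ell)$ ranges $2^{j-1}\eta<\sigma\le2^j\eta$. On range $j$ the integrand is supported in $\mathcal V(4\ell2^j\eta)$, and by \eqref{ball} it is $\lesssim\eta^p2^{-jp}$. Each range therefore contributes $\lesssim\eta^{2p}$.
\end{proof}

We can now state the procedure. Its design step is essentially the relaxed robust synthesis of \cite{treven}, restricted to the range of the data. It has no tuning parameter. Since $\gamma_{\hat\theta}(L)$ is a semialgebraic function of $L$ and the data, the output can be chosen measurably.

\begin{algorithm}
\caption{Stabilization from $k\ge2$ random feedbacks}\label{algo}
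\begin{algorithmic}
\State Draw $L_1,\dots,L_k$ with independent $\mathcal N(0,1)$ entries
\For{$i=1,\dots,k$}
\State Run $u(t)=L_ix(t)$ for $n$ steps
\EndFor
\State Form $Z$ and $\hat\theta=[x(1),\dots,x(kn)]Z^\dagger$
\State \textbf{return} a gain $\hat L$ with $\gamma_{\hat\theta}(\hat L)\le2\inf_L\gamma_{\hat\theta}(L)$
\end{algorithmic}
\end{algorithm}

Discard the negligible events above, and suppose that there is no marginal $3\sqrt\eps$-collision. Lemmas \ref{explosive} and \ref{mild} then provide a gain with
\[
\gamma_\theta(L)\le C\sqrt{m/n}\le C\ell^{-5/2}\le1/(8\beta).
\]
By Lemma \ref{small}, the algorithm succeeds. By Lemma \ref{collide}, its failure probability is therefore $\lesssim\eps^\kappa\lesssim n^{-\kappa}$.

Next let $k\ge k_0$. The matrix $[N_1,\dots,N_k]$ has rank $q$ almost surely. Fix $\sigma_0>0$ such that its $q$-th singular value is at least $\sigma_0$ with positive probability, and redraw the gains until this holds. Negligible events remain negligible under this conditioning. A marginal $h$-collision would now give
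\[
\sigma_0\|\omega'[A-\lambda I,B]\|\le\|\omega'[D_1-\lambda I,\dots,D_k-\lambda I]\|\le\sqrt k\,h.
\]
By the Hautus test for stabilizability and compactness, the left side is bounded below for unit $\omega$ and $\lambda$ near the unit circle. So there is no such collision for large $n$, and only negligible events remain. This proves our second theorem.

\begin{thm}[Stabilization]\label{upper}
Let $k\ge2$, let the noise be i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $\theta$ be stabilizable. There are constants $C,c>0$, independent of $n$, such that for all large $n$:
\begin{enumerate}
\item[(i)] Algorithm \ref{algo} satisfies $\fail(\theta)\le C(\log n)^Cn^{-\kappa}$.
\item[(ii)] If $k\ge1+\lceil r/p\rceil$ and the gains are redrawn as above, then $\fail(\theta)\le Ce^{-c(\log n)^2}$.
\end{enumerate}
\end{thm}

Gaussian gains are i.i.d.\ and have a bounded density, so Theorem \ref{lower} shows that the exponent in (i) is optimal. Redrawing is suggested in \cite{ftm} as an optional safeguard. Theorems \ref{lower} and \ref{upper} show that it changes the order of the failure probability when $k\ge k_0$, and that no fixed redrawing scheme improves the exponent when $k<k_0$.

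\section{Conclusion}
Under Gaussian noise, $k\ge2$ independent Gaussian feedbacks allow every stabilizable system to be stabilized, and the optimal failure exponent is $1+(k-1)(p+1)/2$. The rate is set by closed loops that nearly share a mode at the unit circle. It does not depend on whether the system can be identified.

Several questions remain. We have not removed the logarithmic factors, tracked the dependence of the constants on the system, or optimized the rate in Theorem \ref{upper}(ii). Our lower bound lies within the sub-Weibull model of \cite{ftm}, but the upper bound is proved only for Gaussian noise. Finally, Lemma \ref{explosive} relies on a large state being carried across a switch, so experiments with resets may have a different exponent.

\appendices
\section{Proof of Lemma \ref{episode}}
We use two published inequalities.
\begin{itemize}
\item \emph{Anti-concentration \cite{cw}.} A nonzero real polynomial $f$ of degree at most $j$ in a standard Gaussian vector satisfies $\PP(|f|\le t(\E f^2)^{1/2})\le Cjt^{1/j}$.
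\item \emph{Self-normalized bound \cite[Theorem 1]{aps}.} Let the vectors $\phi_t$ be predictable, and let the scalars $\xi_t$ be adapted and conditionally $\mathcal N(0,\sigma^2)$. Let $V=\varrho I+\sum_{t<T}\phi_t\phi_t'$ for a fixed $\varrho>0$. With probability at least $1-\delta$,
\[
\Big\|V^{-1/2}\sum_{t<T}\phi_t\xi_t\Big\|^2\le\sigma^2\big(\log\det(V/\varrho)+2\log(1/\delta)\big).
\]
\end{itemize}

Shift time so that the episode is $x(t+1)=Dx(t)+w(t+1)$, $0\le t<n$, with $D=A+BL$. The discriminant of the characteristic polynomial of $D|_\ctr$ (taken to be $1$ if $d\le1$) is a polynomial in $L$. It is nonzero by pole placement. Outside a negligible event, its modulus is at least $e^{-\ell^2}$ and $\|L\|\le\ell$. The remaining eigenvalues of $D$ are fixed and stable. So every eigenvalue outside the unit disc is simple, and is at distance at least $e^{-C\ell^2}$ from all the others.

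Condition on such an $L$ and on $x(0)$. All bounds below are uniform in both, and we again discard the event that some $\|w(t)\|>\ell$. For $v\in\R^p$ put $f(t)=v'x(t)$, and write $\|f\|_T^2=\sum_{t<T}f(t)^2$. Let $T_0=\lceil3n/4\rceil$. We first show that, outside a negligible event,
\begin{equation}\label{cross}
\Big\|\sum_{t<T}f(t)w(t+s)\Big\|\le C\ell^{3/2}(\|f\|_T+\|v\|)
\end{equation}
for all $v$, all $T_0\le T\le n$, and all $1\le s\le n+1-T$.

\emph{Decomposition.} Let $\lambda_j$ range over the eigenvalues of modulus at least $1+\ell^3/n$. Let $\chi$ be the characteristic polynomial of $D$, and let $\chi_j(\zeta)=\chi(\zeta)/(\zeta-\lambda_j)$. The spectral projection $P_j=\chi_j(D)/\chi_j(\lambda_j)$ has rank one and norm at most $e^{C\ell^2}$. With $P_0=I-\sum_jP_j$, Schur triangularization on the range of $P_0$ gives $\|D^tP_0\|\le e^{C\ell^3}$ for $t\le n$. We have $x(t)=D^t\bar x+y(t)-\Delta(t)$, where the real vectors on the right are
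\[
\bar x=x(0)+\sum_j\sum_{s=1}^n\lambda_j^{-s}P_jw(s),\qquad
y(t)=\sum_{s=1}^tD^{t-s}P_0w(s),\qquad
\Delta(t)=\sum_j\sum_{s=t+1}^n\lambda_j^{t-s}P_jw(s).
\]

\emph{The term $\Delta$ is small.} Let $u_j$ be a unit left eigenvector for $\lambda_j$. Then $u_j'\bar x$ contains the independent summand $\lambda_j^{-1}u_j'w(1)$, and $|\lambda_j|\le C\ell$. So, outside a negligible event, $|u_j'\bar x|\ge e^{-\ell^2}$. Equivalently, $|v'P_j\bar x|\ge e^{-\ell^2}\|v'P_j\|$ for all $v$. At $t_0=\lfloor n/2\rfloor$ this gives
\[
|v'P_jx(t_0)|\ge(|\lambda_j|^{t_0}e^{-\ell^2}-n\ell)\|v'P_j\|\ge e^{\ell^3/4}\|v'P_j\|.
\]
On the other hand, write $\chi_j(\zeta)=\sum_{l<p}\chi_{jl}\zeta^l$. Then $|\chi_{jl}|\lesssim1$, and $\sum_l\chi_{jl}x(t_0+l)$ differs from $\chi_j(\lambda_j)P_jx(t_0)$ by a vector of norm $\lesssim1$. Hence $|v'P_jx(t_0)|\le e^{C\ell^2}(\|f\|_T+\|v\|)$. Since $|v'\Delta(t)|\le n\ell\sum_j\|v'P_j\|$, these two bounds yield
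\begin{equation}\label{rem}
\|v'\Delta\|_T\le n^{-1}(\|f\|_T+\|v\|).
\end{equation}

\emph{The remaining terms.} The sequence $v'D^t\bar x$, $t<T$, lies in the $p$-dimensional space of solutions of the linear recursion with characteristic polynomial $\chi$. This space is deterministic under our conditioning. Let $\phi(t)\in\R^p$ list an orthonormal basis of it. Then
\[
g(t):=f(t)+v'\Delta(t)=\alpha'\phi(t)+v'y(t)
\]
for some $\alpha\in\R^p$. We have $\|y(t)\|\le\Upsilon:=e^{C\ell^3}$, so $\|\alpha\|\le\|g\|_T+\sqrt n\,\Upsilon\|v\|$.

The regressor $(\phi(t),y(t))$ is determined by the noise up to time $t$. Apply the self-normalized bound to it and to each coordinate of $w(t+s)$, with $\varrho=1/(n\Upsilon^2)$ and $\delta=e^{-\ell^2}$, and take a union bound over $T$, $s$, and the coordinates. The log-determinant is $O(\ell^3)$. Simultaneously for all $(\alpha,v)$, we obtain
\[
\Big\|\sum_{t<T}g(t)w(t+s)\Big\|\le C\ell^{3/2}\big(\|g\|_T^2+\varrho\|\alpha\|^2+\varrho\|v\|^2\big)^{1/2}\le C\ell^{3/2}(\|g\|_T+\|v\|).
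\]
Together with \eqref{rem} and the Cauchy--Schwarz inequality, this proves \eqref{cross}.

\emph{The Gram matrix.} For $j\in\{1,m\}$, write $x(t+j)=D^jx(t)+\xi_j(t)$, where $\xi_j(t)=\sum_{s=1}^jD^{j-s}w(t+s)$. The covariance of $\xi_j(t)$ dominates $cW_j$, where $W_j=\sum_{t<j}D^t(D')^t$. Within each residue class of $t<T_0$ modulo $j$, these are at least $\ell^5/2$ independent Gaussian vectors. The sample second moment of $M\ge Cp$ standard Gaussian vectors dominates $I/4$ with probability at least $1-e^{-cM}$. So, outside a negligible event,
\[
\sum_{t<T_0}\xi_j(t)\xi_j(t)'\succeq cnW_j,\qquad j=1,m.
\]
Put $f_j(t)=v'D^jx(t)$. Expanding the square for $j=1$ and applying \eqref{cross} to $D'v$ gives
\[
\|f\|_{T_0+1}^2\ge\|f_1\|_{T_0}^2+cn\|v\|^2-C\ell^{3/2}\|v\|(\|f_1\|_{T_0}+\ell\|v\|)\ge\|v\|^2.
\]
For $T>T_0$, the right side of \eqref{cross} is therefore at most $\ell^2\|f\|_T$. The case $T=n$, $s=1$ is the second assertion of the lemma.

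Finally take $j=m$ and $T=T_0+1$, and apply this improved bound to $(D')^mv$. Since $\sum_{s=1}^m\|v'D^{m-s}\|\le(m\,v'W_mv)^{1/2}$,
\[
\|f\|_n^2\ge\|f_m\|_T^2+cn\,v'W_mv-2\ell^2\|f_m\|_T(m\,v'W_mv)^{1/2}\ge(cn-\ell^4m)\,v'W_mv.
\]
As $\ell^4m\le n/\ell$ and $W_m\succeq\Gamma_i$, the first assertion follows. \qed

\section{Proof of Proposition \ref{cyclic}}
We first show that, for $(\xi,\eta)\ne0$, the polynomial $L\mapsto\det\mathcal K(D,\eta-D\xi)$ is not identically zero. By Heymann's lemma \cite{heymann}, there are $\bar L$ and $b\in\mathrm{range}(B)$ such that $(A+B\bar L,b)$ is controllable on $\ctr$. In a suitable basis of $\ctr$, the closed loops $A+B\bar L+bf'$ therefore run through all companion matrices.

For distinct real eigenvalues $\nu_1,\dots,\nu_d$, the right eigenvectors are $(1,\nu_j,\dots,\nu_j^{d-1})'$. The $j$-th left eigenvector $u_j$ is then the coefficient vector of $\prod_{l\ne j}(\zeta-\nu_l)$, and
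\[
u_j'(\eta-D\xi)=u_j'(\eta-\nu_j\xi).
\]
This is a nonzero polynomial in $(\nu_1,\dots,\nu_d)$. Indeed, $\eta-\nu_j\xi\ne0$ for some $\nu_j$, and the vectors $u_j$ span $\R^d$ as the other eigenvalues vary. For generic eigenvalues all $d$ of these numbers are nonzero. Then $\eta-D\xi$ is a cyclic vector, and the determinant does not vanish.

The Gaussian $L^2$ norm of the determinant is thus positive for $(\xi,\eta)\neq0$. It is continuous and homogeneous of degree $d$ in $(\xi,\eta)$, so it is at least $c$ when $\|\xi\|+\|\eta\|=1$. For such pairs, the anti-concentration inequality of Appendix A shows that, outside a negligible event, the determinant has modulus at least $e^{-\ell^2}$ and $\|L\|\le\ell$. Cramer's rule then bounds the inverse by $e^{C\ell^2}$. Scaling $(\xi,\eta)$ up only decreases the norm of the inverse. \qed

\begin{thebibliography}{99}
\bibitem{ftm} M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, ``Finite time adaptive stabilization of LQ systems,'' arXiv:1807.09120, 2018.
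\bibitem{ftm2} M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, ``Randomized algorithms for data-driven stabilization of stochastic linear systems,'' arXiv:1905.06978, 2019.
\bibitem{chen} X. Chen and E. Hazan, ``Black-box control for linear dynamical systems,'' \emph{COLT}, 2021.
\bibitem{tsiamis} A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, ``Learning to control linear systems can be hard,'' \emph{COLT}, 2022.
\bibitem{zeng} X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, ``On the hardness of learning to stabilize linear systems,'' arXiv:2311.11151, 2023.
\bibitem{waarde} H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, ``Data informativity: a new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{werner} S. W. R. Werner and B. Peherstorfer, ``On the sample complexity of stabilizing linear dynamical systems from data,'' arXiv:2203.00474, 2022.
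\bibitem{dean} S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu, ``On the sample complexity of the linear quadratic regulator,'' arXiv:1710.01688, 2017.
\bibitem{umen} J. Umenberger, M. Ferizbegovic, T. B. Sch\"on, and H. Hjalmarsson, ``Robust exploration in linear quadratic reinforcement learning,'' \emph{NeurIPS}, 2019.
\bibitem{treven} L. Treven, S. Curi, M. Mutn\'y, and A. Krause, ``Learning stabilizing controllers for unstable linear quadratic regulators from a single trajectory,'' arXiv:2006.11022, 2020.
\bibitem{bh} J. Bretagnolle and C. Huber, ``Estimation des densit\'es: risque minimax,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 47, 1979.
\bibitem{laiwei} T. L. Lai and C. Z. Wei, ``Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters,'' \emph{J. Multivariate Anal.}, vol. 13, 1983.
\bibitem{ftm3} M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, ``Finite time identification in unstable linear systems,'' \emph{Automatica}, vol. 96, 2018.
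\bibitem{sarkar} T. Sarkar and A. Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' \emph{ICML}, 2019.
\bibitem{banks} J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, ``Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations,'' arXiv preprint, 2020.
\bibitem{brun} P. Brunovsk\'y, ``A classification of linear controllable systems,'' \emph{Kybernetika}, vol. 6, 1970.
\bibitem{cw} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$,'' \emph{Math. Res. Lett.}, vol. 8, 2001.
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' \emph{NIPS}, 2011.
\bibitem{heymann} M. Heymann, ``Comments on `On pole assignment in multi-input controllable linear systems','' \emph{IEEE Trans. Autom. Control}, vol. 13, 1968.
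\end{thebibliography}
\end{document}
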